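# The Convex Hull of the Single Arc Design Problem with Two Arbitrary Capacities above a Divisible Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single arc design problem asks how many capacitated facilities to install on an arc shared by several commodities. For one facility type, Magnanti, Mirchandani and Vachani described its convex hull by inequalities that each bound the total flow of a subset of commodities. Descriptions of this form are also known for two facility types and for divisible capacities, when facilities are in unlimited supply.

We give a complete description of this form whenever every capacity, except possibly the two largest distinct values, divides all larger ones. Any number of facility types may share a capacity, and their variables may be binary, bounded or unbounded. More generally, we allow a separate polymatroid constraint for each of the smaller capacities and a joint one for the two largest. The flows may range over any polymatroid. If the $t\ge3$ largest capacities play the role of these two, every facet has at most $2^t-t$ distinct positive flow coefficients, regardless of the number of facility types. Counterexamples show that the description can fail without the divisibility condition, or when side constraints link the smaller capacities to the others.

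**Keywords:** Convex hull, Facets, Network design, Residual capacity inequalities, Polymatroids.

## 1. Introduction

This paper examines the polyhedron associated with one arc of a capacitated network design problem. Dualizing the flow conservation constraints of the network loading problem leaves the following model on each arc.

**Problem P(SADP):**

$$\text{minimize } by+\sum_{k\in Q}a_kg_k$$

subject to:

$$g(Q)\le Cy,\qquad 0\le g_k\le u_k\ \text{ for all }k\in Q,\qquad y\ge0\text{ and integer}.$$

Here $Q$ is the set of commodities, $g_k$ and $u_k$ are the flow and the demand of commodity $k$, and $y$ counts facilities of capacity $C$. For any vector $x$ and index set $P$, we write $x(P)=\sum_{k\in P}x_k$.

Magnanti, Mirchandani and Vachani (1993; Theorem 3.5 of the 1990 working paper) proved that the linear constraints of this model, together with the *arc residual capacity inequalities*

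$$g(P)\le(\mu_P-1)C+r_P(y-\mu_P+1)\qquad\text{for all nonempty }P\subseteq Q,\tag{1}$$

describe the convex hull of its solutions. In (1), $\mu_P=\lceil u(P)/C\rceil$ and $r_P=u(P)-(\mu_P-1)C$. We call any valid inequality $g(P)\le\ell(y)$, with $\ell$ affine and $P$ possibly empty, a *subset inequality*.

Later work has asked whether subset inequalities still suffice when several facility types are available. Magnanti, Mirchandani and Vachani (1995) studied two types with capacities 1 and $C$. The strongest results we know are the following.

- Wolsey and Yaman (2016) showed that subset inequalities suffice when each capacity divides the next.
- Dash, Günlük and Wolsey (2016) showed that they suffice for two types with arbitrary capacities and can fail for three. They also showed that with $n$ types a facet has at most $2^n-n$ distinct nonzero flow coefficients.

Both papers treat unbounded integer variables. Atamtürk and Rajan (2002) and Chen and Dai (2019) give separation algorithms for the single facility and divisible cases. For bounded variables, Weismantel (1996) and Pochet and Weismantel (1998) describe knapsack polytopes with two weights and with divisible weights, but these models have no flows. Atamtürk and Günlük (2017) survey the area.

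Our model permits many facility types of the same capacity, each in limited supply. This situation arises, for example, when vehicles or leased lines are priced individually. Suppose that all but the $t$ largest distinct capacities divide every larger capacity. For bounded or unbounded variables, and more generally under the side constraints specified in Section 2, we prove three results.

1. If $t\le2$, an explicit family of subset inequalities generalizing (1) completes the description of the convex hull (Theorem 4.4).
2. If $t\ge3$, every facet has at most $2^t-t$ distinct positive flow coefficients (Theorem 3.4).
3. Given positive integers $a$ and $d$, subset inequalities suffice for all models with simple bounds and capacities $a<b<c$, where $b$ and $c$ are multiples of $d$, if and only if $a$ divides $d$ (Theorem 5.2).

The first result contains both the divisible case and the two-type case of the arc problem. It also covers unbounded facilities with capacities $1,2,10,14$, for which the earlier bound allows twelve distinct coefficients. It covers any number of binary facilities with capacities 5 and 7 as well, even under a matroid constraint. The second result replaces the number of integer variables in the bound of Dash, Günlük and Wolsey by $t$.

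The proofs draw on two known ideas. One is the parity argument of Doignon (1973) and Scarf (1977), which also underlies the bound of Dash, Günlük and Wolsey. The other is to eliminate divisible capacities one at a time, as is customary for sequential knapsack problems. Our main step is to show that this elimination respects every decomposition of a concave objective into concave parts.

Section 2 formulates the model. Section 3 bounds the number of flow coefficients, and Section 4 describes the convex hull. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Description and Formulation of the Problem

### Multifacility Arc Design Problem

Partition the set $E$ of facility types into *classes* $E_1,\dots,E_m$ with positive integer capacities $C_1<\dots<C_m$. A vector $y\in\mathbb Z_+^E$ installs the capacity

$$\kappa(y)=\sum_{i=1}^mC_i\,y(E_i).$$

A *rank function* is a nondecreasing submodular set function that vanishes on the empty set. Let $\rho$ be a rational-valued rank function on $Q$, with polymatroid

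$$G(\rho)=\{g\ge0:\ g(P)\le\rho(P)\text{ for all }P\subseteq Q\}.$$

Individual demands correspond to $\rho(P)=u(P)$.

**Problem P(MADP):**

$$\text{minimize } \sum_{j\in E}b_jy_j+\sum_{k\in Q}a_kg_k$$

subject to:

$$g(Q)\le c_0+\kappa(y),\qquad g\in G(\rho),\qquad y\in Y.$$

The rational constant $c_0$ represents existing capacity if it is positive and mandatory traffic if it is negative. Let $X$ denote the feasible set. To exclude trivialities, we assume that $\rho(\{k\})>0$ for all $k$ and that $c_0+\kappa(y)>0$ for some $y\in Y$.

Fix $t$ with $1\le t\le m$, and let $h=m-t$. We call the first $h$ classes the *chain* and the last $t$ classes *free*. Let $E_*$ be the union of the free classes. For $x\in\mathbb R^{E_*}$, let $N(x)=(x(E_{h+1}),\dots,x(E_m))$.

An *integral polymatroid* is a set $\{x\in\mathbb Z_+^F: x(A)\le r(A)\text{ for all }A\subseteq F\}$, where $r$ is a rank function with values in $\mathbb Z_+\cup\{\infty\}$. Sections 3 and 4 make the following assumptions.

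**(A1)** $C_i$ divides $C_j$ whenever $i\le h$ and $i<j$.

**(A2)** $Y=Y_1\times\dots\times Y_h\times Y_*$, where each $Y_i$ is an integral polymatroid on $E_i$.

**(A3)** $Y_*$ is the nonempty set of integer points of a rational polyhedron in $\mathbb R_+^{E_*}$. Every $x\in\operatorname{Conv}(Y_*)$ with $N(x)$ integral is a convex combination of points of $Y_*$ having the same value of $N$.

Any integral polymatroid on $E_*$ satisfies (A3), because two polymatroid polytopes with integer ranks intersect in an integral polytope (Edmonds, 1970). In particular, (A2) and (A3) hold when $Y$ is defined by *simple bounds* $0\le y_j\le\bar y_j$, with $\bar y_j\in\mathbb Z_+\cup\{\infty\}$. If each free class has one type, (A3) permits arbitrary rational linear constraints on the free variables.

For large integers $M$, the finite set $Y^M=\{y\in Y: y(E_i)\le M\text{ for all }i\}$ again satisfies these assumptions.

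### Standard Facts

We use four known results. For the first three, see Edmonds (1970), Schrijver (2003, Chapter 44) and Murota (2003, Chapter 6). For the fourth, see Meyer (1974).

**(F1)** For $z\ge0$, the function $\min\{\rho,z\}$ is a rank function, and its polymatroid is $\{g\in G(\rho):g(Q)\le z\}$. For any nested family of sets, some point of a polymatroid meets all of their rank constraints with equality.

**(F2)** For finite rank functions $\rho_j$ and scalars $\lambda_j>0$, we have $G(\sum_j\lambda_j\rho_j)=\sum_j\lambda_jG(\rho_j)$.

**(F3)** Let $U$ be a finite integral polymatroid on $F$, and let $\gamma\in\mathbb R^F$. Then $\min\{\gamma x:x\in U,\ x(F)=n\}$ is convex in the integer $n$. If $f$ is concave, a point $x\in U$ maximizes $f(x(F))-\gamma x$ over $U$ if and only if no feasible point of the form $x+e_j$, $x-e_l$ or $x+e_j-e_l$ is better.

**(F4)** The convex hull of a mixed integer set defined by rational linear constraints is a polyhedron. The integer points of a rational polyhedron are the sums of a point from a finite set and a nonnegative integer combination of finitely many integer vectors.

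## 3. The Flow Coefficients of a Facet

Define $\beta(t)=1$ for $t\le2$ and $\beta(t)=2^t-t$ for $t\ge3$. We begin with an elementary property of the polyhedron $\operatorname{Conv}(X)$.

**Proposition 3.1.** *Every equation valid for $X$ involves only $y$. If $\alpha g\le\gamma y+\gamma_0$ defines a facet other than one defined by some $g_k\ge0$, then $\alpha\ge0$.*

**Proof.** See Appendix A.

### Eliminating a Class

A function $f$ on $C\mathbb Z$ is *concave* if its increments $f(z+C)-f(z)$ are nonincreasing. If $f=f'+f''$ with both parts concave, we call $f'$ a *summand* of $f$. Both notions are preserved under restriction to a coarser lattice. Primes never denote derivatives.

**Lemma 3.2.** *Let $U$ be a finite integral polymatroid on $F$, let $\gamma\in\mathbb R^F$, and let $f$ be concave on $C\mathbb Z$. Then*

$$\hat f(z)=\max\{f(z+Cx(F))-\gamma x:\ x\in U\}\tag{2}$$

*is concave on $C\mathbb Z$. For every summand $f'$ of $f$, there are a vector $\gamma'$ and a summand $\hat f'$ of $\hat f$ such that*

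$$f'(z+Cx(F))=\hat f'(z)+\gamma'x$$

*for all $z\in C\mathbb Z$ and all $x$ attaining the maximum in (2).*

**Proof.** Rescale so that $C=1$. By (F3), $\hat f(z)=\max_n\{f(z+n)-p(n)\}$ for a convex function $p$. Let $n^-$ and $n^+$ be optimal at $z-1$ and $z+1$.

If $n^-\le n^+$, use these two values at $z$. The sum of the $f$ terms does not decrease, and the $p$ terms are unchanged. If $n^->n^+$, use $n^--1$ and $n^++1$ at $z$. The $f$ terms are then unchanged, and the sum of the $p$ terms does not increase. In both cases $2\hat f(z)\ge\hat f(z-1)+\hat f(z+1)$.

Now let $f=f'+f''$ with both parts concave. Denote the increments of these three functions from $z$ to $z+1$ by $s_z$, $s'_z$ and $s''_z$. Following the usual construction for comonotone functions (Denneberg, 1994), set

$$\tau'(s)=\inf_z\{s'_z+\max(s-s_z,0)\},\qquad\tau''(s)=s-\tau'(s).$$

If $z\le w$, then $s'_z\ge s'_w$. If $z>w$, then $s_w-s_z\ge s'_w-s'_z$. Hence $\tau'(s_w)=s'_w$ and $\tau''(s_w)=s''_w$ for every $w$. As an infimum of nondecreasing 1-Lipschitz functions that is finite at some point, $\tau'$ is finite, nondecreasing and 1-Lipschitz. Therefore $\tau''$ is also nondecreasing.

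Put $\gamma'_j=\tau'(\gamma_j)$ and $\gamma''_j=\tau''(\gamma_j)$. Define $\hat f'$ and $\hat f''$ by (2) from $(f',\gamma')$ and $(f'',\gamma'')$. Both are concave by the first part of the proof.

By (F3), a point $x\in U$ with $w=z+x(F)$ is optimal in (2) exactly when

$$
\begin{aligned}
s_w&\le\gamma_j&&\text{whenever }x+e_j\in U,\\
\gamma_l&\le s_{w-1}&&\text{whenever }x-e_l\in U,\\
\gamma_l&\le\gamma_j&&\text{whenever }x+e_j-e_l\in U.
\end{aligned}
$$

Applying $\tau'$ or $\tau''$ preserves these comparisons. So every optimal $x$ also attains the maxima defining $\hat f'(z)$ and $\hat f''(z)$. This gives the stated identity, and adding the two maxima gives $\hat f=\hat f'+\hat f''$. ⊗

### The Structure of Optimal Sets

**Proposition 3.3.** *Suppose that $Y$ is finite and satisfies (A1)–(A3). Let $\varphi$ be concave on $\mathbb Z$, and let $T$ be the set of maximizers of $\varphi(\kappa(y))-\gamma y$ over $Y$. As $\varphi'$ ranges over the summands of $\varphi$, the functions $\varphi'(\kappa(y))$ on $T$ span a space of dimension at most $\beta(t)-1$ modulo affine functions of $y$. In particular, if $t\le2$, each of them agrees on $T$ with an affine function.*

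**Proof.**

*Step 1: removing the chain.* Write $y=(y^1,\dots,y^h,y^*)$ and split $\gamma$ in the same way. Let $\kappa_i(y)=\sum_{j\ge i}C_jy(E_j)$.

Set $\varphi_1=\varphi$. For $i=1,\dots,h$, restrict $\varphi_i$ to $C_i\mathbb Z$ and apply (2), with $U=Y_i$ and prices $\gamma^i$, to obtain $\varphi_{i+1}$. By (A1), each restriction is possible and $\kappa_{i+1}(y)\in C_i\mathbb Z$. Let $\psi=\varphi_{h+1}$. For $v\in\mathbb Z^t$, abbreviate $\psi(\sum_{i>h}C_iv_i)$ to $\psi[v]$.

By (A2), this procedure maximizes over $y^1,\dots,y^h$ in turn. Thus $y\in T$ exactly when each $y^i$ attains the maximum defining $\varphi_{i+1}(\kappa_{i+1}(y))$ and $y^*$ solves

$$\max\{\psi[N(x)]-\gamma^*x:\ x\in Y_*\}.\tag{3}$$

Given a summand $\varphi'$ of $\varphi$, repeated use of Lemma 3.2 yields a summand $\psi'$ of $\psi$ with

$$\varphi'(\kappa(y))=\psi'[N(y^*)]+(\text{a linear function of }y)\qquad\text{for all }y\in T.\tag{4}$$

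*Step 2: the free classes.* Let $S\subset\mathbb Z^t$ be the finite set of vectors $N(x)$ for which $x$ solves (3). Suppose that a convex combination $w=\sum_v\lambda_vv$ of points of $S$ is integral. We claim that

$$w\in S\quad\text{and}\quad\psi'[w]=\sum_v\lambda_v\psi'[v]\ \text{ for every summand }\psi'\text{ of }\psi.\tag{5}$$

Choose solutions $x^v$ of (3) with $N(x^v)=v$. By (A3), some $x\in Y_*$ has $N(x)=w$ and $\gamma^*x\le\sum_v\lambda_v\gamma^*x^v$. Concavity gives $\psi[w]\ge\sum_v\lambda_v\psi[v]$. Hence $x$ solves (3), and the last inequality is an equality. The same inequality holds for $\psi'$ and for $\psi-\psi'$, so it is an equality for each. This proves (5).

*Step 3: parity.* Let $V$ be the space of functions $f:S\to\mathbb R$ satisfying

$$f\Big(\frac{v+w}{2}\Big)=\frac{f(v)+f(w)}2\qquad\text{whenever }v,w\in S\text{ and }v\equiv w\pmod 2.$$

By (5), these midpoints lie in $S$, and $V$ contains every function $\psi'[\cdot]$.

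Choose in $S$ one representative of each parity class that meets $S$. A function in $V$ is determined by its values at the representatives. Indeed, suppose that $f\in V$ vanishes there. Moving from $v\in S$ to the midpoint of $v$ and its representative halves the value of $f$. This move can be repeated indefinitely, while $f$ takes only finitely many values. Hence $f(v)=0$.

If $S$ has affine dimension $d$, it lies in a translate of a lattice of rank $d$ and so meets at most $2^d$ parity classes. The affine functions form a subspace of $V$ of dimension $d+1$. The quotient therefore has dimension at most $2^d-d-1\le2^t-t-1$. In view of (4), this proves the proposition for $t\ne2$.

*Step 4: two free classes.* Let $t=2$. By Step 3, all functions in $V$ are affine unless $S$ meets all four parity classes. In that case, choose the four representatives so that their convex hull $H$ contains as few integer points as possible. They are not collinear, so they have a unique affine dependence up to scale. By Step 3, a function in $V$ is affine on $S$ if it respects this dependence.

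If one representative is a convex combination of the others, then every $\psi'[\cdot]$ respects the dependence by (5), and we are done.

Otherwise all four are vertices of $H$. Any further integer point of $H$ would belong to $S$ by (5) and could replace the vertex of its parity, contrary to minimality. By Pick's theorem, any three vertices therefore span a triangle of area $1/2$, and $H$ is a parallelogram.

Label its vertices so that $v^1+v^4=v^2+v^3$ and the capacities of $v^2$ and $v^3$ lie between those of $v^1$ and $v^4$. Then

$$\Lambda(f)=f[v^2]+f[v^3]-f[v^1]-f[v^4]$$

is nonnegative for every concave $f$. It follows that $0\le\Lambda(\psi')\le\Lambda(\psi)$, so $\Lambda(\psi')=\theta\Lambda(\psi)$ for some scalar $\theta$. Thus $\psi'[\cdot]-\theta\psi[\cdot]$ is affine on $S$.

Finally, $\psi[N(y^*)]-\gamma^*y^*$ is constant on $T$ by (3). Hence $\psi'[N(y^*)]$ is affine in $y$ on $T$, and (4) completes the proof. ⊗

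We can now bound the number of flow coefficients.

**Theorem 3.4.** *Under (A1)–(A3), every facet inequality $\alpha g\le\gamma y+\gamma_0$ of $\operatorname{Conv}(X)$ has at most $\beta(t)$ distinct positive values among the coefficients $\alpha_k$.*

**Proof.** By Proposition 3.1, we may assume that $\alpha\ge0$. If $\alpha$ has $r\ge1$ distinct positive values, then

$$\alpha g=\sum_{s=1}^r\lambda_sg(P_s)$$

for some $\lambda_s>0$ and nonempty sets $P_1\subsetneq\dots\subsetneq P_r$.

Choose $M$ so large that the points of $X$ on the facet with $y\in Y^M$ affinely span the facet. Put $\varphi_s(z)=\min\{\rho(P_s),c_0+z\}$ and

$$\varphi(z)=\sum_{s=1}^r\lambda_s\varphi_s(z)+\lambda_0\min\{0,c_0+z\}.$$

If $c_0+\kappa(y)\ge0$, then (F1) shows that $\varphi(\kappa(y))$ is the largest feasible value of $\alpha g$ for this $y$. Since $Y^M$ is finite, a large enough $\lambda_0\ge0$ therefore gives $\varphi(\kappa(y))-\gamma y\le\gamma_0$ on all of $Y^M$. Let $T\subseteq Y^M$ be the set where equality holds.

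Every point $(g,y)\in X$ on the facet with $y\in Y^M$ has $y\in T$ and $g(P_s)=\varphi_s(\kappa(y))$ for all $s$.

Each $\lambda_s\varphi_s$ is a summand of $\varphi$. By Proposition 3.3, the vectors $\sigma\in\mathbb R^r$ for which $\sum_s\sigma_s\varphi_s(\kappa(y))$ is affine on $T$ form a space of dimension at least $r-\beta(t)+1$. Each such vector gives an equation

$$\sum_{s=1}^r\sigma_sg(P_s)=(\text{an affine function of }y)$$

that holds on the whole facet. By Proposition 3.1, its left side must be a multiple of $\alpha g$. The forms $g(P_s)$ are linearly independent, so $\sigma$ is a multiple of $(\lambda_1,\dots,\lambda_r)$. Hence $r-\beta(t)+1\le1$. ⊗

## 4. The Convex Hull with Two Free Classes

Throughout this section, (A1)–(A3) hold with $t\le2$. Theorem 3.4 shows that subset inequalities suffice, and we now identify a sufficient family of them.

### New Inequalities

Call $T\subseteq Y$ a *cell* if it has the same affine hull as $Y$ and is the set of minimizers over $Y$ of $\kappa(y)^2-\gamma y$ for some $\gamma$. Cells are finite because the quadratic term dominates on $\mathbb Z_+^E$. They depend on neither $\rho$ nor $c_0$.

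**Proposition 4.1.** *Every point of $\operatorname{Conv}(Y)$ lies in the convex hull of a cell.*

**Proof.** See Appendix A.

For a cell $T$ and a set $P\subseteq Q$, possibly empty, the *cell inequality* is

$$g(P)\le\ell_{T,P}(y),\tag{6}$$

where $\ell_{T,P}$ is the affine function that equals $\min\{\rho(P),c_0+\kappa(y)\}$ at every $y\in T$. Such a function is unique on the affine hull of $Y$.

### Validity

The next result shows that $\ell_{T,P}$ exists, even when $T$ is affinely dependent. It also shows that (6) is valid, since $g(P)\le\min\{\rho(P),c_0+\kappa(y)\}$ on $X$.

**Proposition 4.2.** *For every cell $T$ and every concave $\varphi$ on $\mathbb Z$, some affine function $\ell$ satisfies $\ell(y)\ge\varphi(\kappa(y))$ on $Y$, with equality on $T$.*

**Proof.** First suppose that $Y$ is finite. Let $\varphi_0(z)=-z^2$. By the definition of a cell, some affine $\ell_0$ satisfies $\ell_0\ge\varphi_0\circ\kappa$ on $Y$, with equality exactly on $T$.

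We may take $\varphi$ to be affine on each side of an interval containing $\kappa(Y)$. Then $\varepsilon\varphi$ is a summand of $\varphi_0$ for small $\varepsilon>0$. By Proposition 3.3, $\varphi\circ\kappa$ agrees on $T$ with an affine function $\ell$.

Suppose that $\ell<\varphi\circ\kappa$ somewhere on $Y$. Let $\theta>0$ be the largest number for which

$$\ell_0+\theta\ell\ge(\varphi_0+\theta\varphi)\circ\kappa\quad\text{on }Y.$$

The set $T'$ where equality holds contains $T$ and a point outside $T$. Since $\varphi_0$ is a summand of $\varphi_0+\theta\varphi$, Proposition 3.3 shows that $\varphi_0\circ\kappa$ is affine on $T'$. Because $T$ affinely spans $Y$, this affine function is $\ell_0$. Then $T'\subseteq T$, a contradiction.

If $Y$ is infinite, then $T$ is a cell of $Y^M$ for all large $M$. The function $\ell$ is determined by $T$, so it is valid on every such $Y^M$ and hence on $Y$. ⊗

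**Example 4.3.** For P(SADP), the cells are the pairs $\{\mu-1,\mu\}$ with $\mu\ge1$. The choice $\mu=\mu_P$ turns (6) into (1).

Next consider three binary facilities with capacities $3,3,5$ and $c_0=0$. The set $\{e_1,e_2,e_3,e_1+e_2\}$ is a cell, as $\gamma=(27,27,43)$ shows. For a commodity set with $\rho(P)=5$, it yields $g(P)\le1+2y_1+2y_2+4y_3$. ⊗

The following theorem is our principal result.

**Theorem 4.4.** *Suppose that (A1)–(A3) hold with $t\le2$. Then $\operatorname{Conv}(X)$ is described by $g\ge0$, the condition $y\in\operatorname{Conv}(Y)$, and the cell inequalities (6).*

### Underlying Geometry

Lift each $y\in Y$ to the height $\kappa(y)^2$. The cells correspond to the lower facets of the lifted set, as in a Delaunay subdivision. Writing a fractional $y$ as an average of points in a cell rounds $y$ with the least possible variance in capacity.

Proposition 4.2 says that this rounding maximizes the expected value of every concave function of capacity. One rounding therefore serves all commodity subsets at once. With one facility type, it is the familiar rounding to the two neighboring integers.

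**Proof of Theorem 4.4.** All the stated constraints are valid. Conversely, suppose that $(g,y)$ satisfies them. By Proposition 4.1, $y$ is a convex combination $\sum_j\lambda_jy^{(j)}$ of points of one cell $T$, with all $\lambda_j>0$. Put $z_j=c_0+\kappa(y^{(j)})$. The cell inequalities for $T$ read

$$g(P)\le\sum_j\lambda_j\min\{\rho(P),z_j\}\qquad\text{for all }P\subseteq Q.\tag{7}$$

Taking $P=\emptyset$ shows that every $z_j\ge0$. By (F1) and (F2), we can write $g=\sum_j\lambda_jg^{(j)}$ with $g^{(j)}\in G(\rho)$ and $g^{(j)}(Q)\le z_j$. Each $(g^{(j)},y^{(j)})$ belongs to $X$, so $(g,y)\in\operatorname{Conv}(X)$. ⊗

The slack in (7) is submodular in $P$. Once the rounding of $y$ is known, one submodular minimization therefore finds a violated cell inequality or shows that none exists.

The same rounding works for any convex model in which the facilities enter only through their total capacity.

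**Corollary 4.5.** *Suppose that (A1)–(A3) hold with $t\le2$. Let $K$ be a convex set, and let $X_K=\{(x,y):y\in Y,\ (x,\kappa(y))\in K\}$. Let $(x,y)\in\operatorname{Conv}(X_K)$, and let $y=\sum_i\lambda_iy^{(i)}$ be a convex combination of points of one cell with positive weights. Then there are vectors $x^{(i)}$ with $(x^{(i)},y^{(i)})\in X_K$ and $x=\sum_i\lambda_ix^{(i)}$.*

**Proof.** Write $(x,y)$ as a convex combination $\sum_j\mu_j(\tilde x^{(j)},\tilde y^{(j)})$ of points of $X_K$. For every concave $\varphi$, Proposition 4.2 gives

$$\sum_i\lambda_i\varphi(\kappa(y^{(i)}))=\ell(y)\ge\sum_j\mu_j\varphi(\kappa(\tilde y^{(j)})).$$

By the dilation theorem for the convex order (Blackwell, 1953), these inequalities imply the existence of a stochastic matrix $\pi$ with $\sum_i\lambda_i\pi_{ij}=\mu_j$ and $\sum_j\pi_{ij}\kappa(\tilde y^{(j)})=\kappa(y^{(i)})$. Take $x^{(i)}=\sum_j\pi_{ij}\tilde x^{(j)}$ and use the convexity of $K$. ⊗

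For example, suppose that the two directions of a link, or several failure scenarios, have separate flows but use the same facilities. The convex hull of the combined model is then the intersection of the individual hulls.

## 5. Limits of the Description

In this section $c_0=0$, and there are two commodities with individual demands. All our counterexamples use the following test.

**Lemma 5.1.** *Let $0<L<U\le2L$. Suppose that $\bar y$ is the average of a list $A$ of points of $Y$ with capacities at most $U$, and also of a list $B$ of points of $Y$ with capacities at least $L$. Suppose that $\bar y$ is not a convex combination of points of $Y$ with capacities in $[L,U]$. Then for $u_1=L$ and $u_2=U-L$, the subset inequalities and $g\ge0$ do not describe $\operatorname{Conv}(X)$.*

**Proof.** Let $\bar g=(L,\kappa(\bar y)-L)$, so that $0\le\bar g\le u$. Every point of $B$ can carry either commodity in full. Every point $y$ of $A$ can carry a total flow of $\kappa(y)$. Averaging shows that $(\bar g,\bar y)$ satisfies every subset inequality.

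If $(\bar g,\bar y)$ were a convex combination of points of $X$, each of them would satisfy $g_1=L$ and $g_1+g_2=\kappa(y)$. Their capacities would then lie in $[L,U]$, contrary to the hypothesis. ⊗

**Theorem 5.2.** *Let $a$ and $d$ be positive integers. Consider all instances with simple bounds and three capacities $a<b<c$, where $b$ and $c$ are multiples of $d$. The subset inequalities and $g\ge0$ describe $\operatorname{Conv}(X)$ for all these instances if and only if $a$ divides $d$.*

**Proof.** If $a$ divides $d$, Theorem 4.4 applies, since inequalities in $y$ alone are subset inequalities with $P=\emptyset$. For the converse, scaling allows us to assume that $a\ge2$ and $\gcd(a,d)=1$.

*Case 1: $a\ge3$.* Use three unbounded types with capacities $a$, $b=(a+1)d$ and $c=2ab$. Let $L=c+1$ and $U=c+2$.

For $i=1,2$, choose $j_i\in\{0,\dots,a-1\}$ with $bj_i\equiv i\pmod a$. The first two types can supply capacity exactly $c+i$ using either $j_i$ or $j_i+a$ facilities of capacity $b$. Form two lists.

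- List $A$ consists of $(0,0,1)$ and $a$ such vectors of capacity $c+2$, exactly $j_1$ of which use the larger count.
- List $B$ consists of $(1,0,1)$ and $a$ such vectors of capacity $c+1$, exactly $j_2$ of which use the larger count.

Each list uses one facility of capacity $c$ and $a(j_1+j_2)$ facilities of capacity $b$. Their total capacities agree, so they have the same average $\bar y$, and $\bar y_3>0$. A vector with $y_3\ge1$ has capacity $c$ or at least $c+3$, which is outside $[L,U]$. Lemma 5.1 applies.

*Case 2: $a=2$ and $d$ is odd.* Let $\nu=d+1$. Use four types with capacities $2,\ 4d,\ 4d,\ (4\nu-1)d$, and impose $y_1\le d$ and $y_2\le\nu$. Let $L=(12\nu-4)d$ and $U=L+d$. Table I gives the lists.

**Table I. The lists for Case 2**

| List | Vector | Copies | Capacity |
|---|---|---|---|
| $A$ | $(0,0,0,3)$ | $1$ | $U$ |
| $A$ | $((d\pm1)/2,\ \nu,\ \nu-1,\ 1)$ | $2\nu-1$ | $L\pm1$ |
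| $B$ | $(d,\ \nu-1,\ 0,\ 2)$ | $\nu$ | $L$ |
| $B$ | $(0,\ \nu,\ 2\nu-1,\ 0)$ | $\nu-1$ | $L$ |
| $B$ | $(0,\ \nu,\ 0,\ 2)$ | $1$ | $U+d$ |

In the second row, exactly $\nu/2$ copies take the minus sign. Both lists then have the average

$$\bar y=\frac1{2\nu}\big(\nu d,\ \nu(2\nu-1),\ (\nu-1)(2\nu-1),\ 2\nu+2\big).$$

Suppose that $\bar y$ is a convex combination of points with capacities in $[L,U]$. Since $0\le2y_1\le2d$, each such point satisfies

$$12\nu-6\le4(y_2+y_3)+(4\nu-1)y_4\le12\nu-3.$$

Thus $(y_2+y_3,\,y_4)$ is one of

$$(3\nu-1,0),\qquad(2\nu-1,1),\qquad(\nu-1,2),\qquad(0,3).$$

The quantity $y_2+y_3+\nu y_4$ equals $3\nu$ in the last case and $3\nu-1$ in the others. Its value at $\bar y$ shows that the last case has total weight $1/(2\nu)$.

The value of $\bar y_2$ now forces $y_2=\nu$ at all remaining points, which excludes $y_4=2$. The value of $\bar y_4$ then forces $y_4=1$ at all of them. To reach capacity $L$, each needs $y_1\ge(d+1)/2=\nu/2$. Consequently $2\nu\bar y_1\ge(2\nu-1)\nu/2>\nu d$, a contradiction. Lemma 5.1 applies. ⊗

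The product structure in (A2) also matters, even when all capacities are divisible.

**Example 5.3.** Use four types with capacities $1,4,4,24$ and the single constraint $y_1+y_2\le7$. The set $Y$ is an integral polymatroid, but it links the smallest class to another class. On the face $y_1+y_2=7$, the capacity is $7+3y_2+4y_3+24y_4$.

Take the lists of Case 1 for $a=3$ and $d=1$, whose first coordinates are at most 7, and map $(i,j,l)$ to $(7-i,i,j,l)$. Any representation of their common average stays on this face. Lemma 5.1 therefore applies with $L=32$ and $U=33$. ⊗

## 6. Conclusion

The residual capacity description of the single arc problem extends to arcs with two arbitrary capacities above a divisible chain. Under (A1)–(A3), it accommodates limited facility supplies, polymatroid flows and existing capacity. The reason is that a minimum variance rounding of the facility vector is best for all commodity subsets simultaneously. With $t\ge3$ free capacities, the number of distinct positive flow coefficients in a facet is at most $2^t-t$.

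Several questions remain. Theorem 5.2 identifies the exact condition on the pair $(a,d)$, but it does not classify individual capacity sets. We have not determined which cell inequalities define facets, or the best value of $\beta(t)$ for $t\ge3$. A fast combinatorial method for locating the cell of a fractional point would turn (7) into a practical separation procedure.

## Appendix A

This appendix contains the two proofs deferred from the text.

**Proof of Proposition 3.1.** Choose $y\in Y$ with $c_0+\kappa(y)>0$. Both $(0,y)$ and $(\varepsilon e_k,y)$ belong to $X$ for small $\varepsilon>0$. Hence no equation valid for $X$ involves $g_k$.

Decreasing a positive flow preserves feasibility. If $\alpha_k<0$, every feasible point on the facet therefore has $g_k=0$. The facet is then contained in, and so equals, the proper face defined by $g_k\ge0$. ⊗

**Proof of Proposition 4.1.** If $Y$ is finite, consider the polyhedron

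$$\operatorname{Conv}\{(y,w):\ y\in Y,\ w\ge\kappa(y)^2\}.$$

Its nonvertical facets project onto the convex hulls of the cells, and these projections cover $\operatorname{Conv}(Y)$.

In general, (F4) gives finite sets $Y^\circ\subseteq Y$ and $R\subset\mathbb Z_+^E\setminus\{0\}$ such that $Y$ consists of the sums of a point of $Y^\circ$ and a nonnegative integer combination of $R$. Fix $\bar y\in\operatorname{Conv}(Y)$. For large $M$, the set $Y^M$ affinely spans $Y$ and has a cell $T_M$ whose convex hull contains $\bar y$.

Choose $v\in T_M$ with $\kappa(v)\le\kappa(\bar y)$. For any $w\in T_M\setminus Y^\circ$, choose $r\in R$ with $w-r\in Y$. When $M$ is large, both $w-r$ and $v+r$ belong to $Y^M$. Since $v$ and $w$ are minimizers,

$$\kappa(w-r)^2+\kappa(v+r)^2\ge\kappa(w)^2+\kappa(v)^2.$$

This simplifies to $\kappa(w)\le\kappa(v)+\kappa(r)$. All the sets $T_M$ therefore lie in one finite set, and some set $T$ occurs for infinitely many $M$.

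The affine function agreeing with $\kappa(y)^2$ on $T$ is strictly smaller than $\kappa(y)^2$ on $Y^M\setminus T$ for each of these $M$, and hence on $Y\setminus T$. Thus $T$ is a cell of $Y$, and $\bar y\in\operatorname{Conv}(T)$. ⊗

## References

- Atamtürk, A., and O. Günlük, "Multi-commodity multi-facility network design," arXiv:1707.03810 (2017).
- Atamtürk, A., and D. Rajan, "On splittable and unsplittable flow capacitated network design arc-set polyhedra," *Mathematical Programming* 92 (2002) 315–333.
- Blackwell, D., "Equivalent comparisons of experiments," *Annals of Mathematical Statistics* 24 (1953) 265–272.
- Chen, W.-K., and Y.-H. Dai, "Combinatorial separation algorithms for the continuous knapsack polyhedra with divisible capacities," arXiv:1907.03162 (2019).
- Dash, S., O. Günlük, and L. A. Wolsey, "The continuous knapsack set," *Mathematical Programming* 155 (2016) 471–496.
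- Denneberg, D., *Non-Additive Measure and Integral*, Kluwer (1994).
- Doignon, J.-P., "Convexity in cristallographical lattices," *Journal of Geometry* 3 (1973) 71–85.
- Edmonds, J., "Submodular functions, matroids and certain polyhedra." In *Combinatorial Structures and Their Applications*, R. Guy et al., eds., Gordon and Breach (1970) 69–87.
- Magnanti, T. L., P. Mirchandani, and R. Vachani, "The convex hull of two core capacitated network design problems," *Mathematical Programming* 60 (1993) 233–250. Working paper OR 217-90, MIT (1990).
- Magnanti, T. L., P. Mirchandani, and R. Vachani, "Modeling and solving the two-facility capacitated network loading problem," *Operations Research* 43 (1995) 142–157.
- Meyer, R. R., "On the existence of optimal solutions to integer and mixed-integer programming problems," *Mathematical Programming* 7 (1974) 223–235.
- Murota, K., *Discrete Convex Analysis*, SIAM (2003).
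- Pochet, Y., and R. Weismantel, "The sequential knapsack polytope," *SIAM Journal on Optimization* 8 (1998) 248–264.
- Scarf, H. E., "An observation on the structure of production sets with indivisibilities," *Proceedings of the National Academy of Sciences* 74 (1977) 3637–3641.
- Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).
- Weismantel, R., "Hilbert bases and the facets of special knapsack polytopes," *Mathematics of Operations Research* 21 (1996) 886–904.
- Wolsey, L. A., and H. Yaman, "Continuous knapsack sets with divisible capacities," *Mathematical Programming* 156 (2016) 1–20.
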